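# Real-Time Identification of Regimes in High Dimensional Dynamic Factor Models with Fewer Shocks than Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a large cross section reveals the current regime of a dynamic factor model. The factors follow a stationary Markov switching linear state space system, independent of the idiosyncratic errors. Any coefficient may switch and the state may be hidden. Suppose that the shocks have positive densities and that the transition probabilities are positive and distinct. Then the current regime can be identified consistently if and only if the regimes confine the next value of the factors to different affine spaces.

The loadings need not switch. If there are fewer shocks than static factors and every combination of shocks moves the factors on impact, almost every switch in the factor intercept is identified in the period in which it occurs. With strong factors and sub-Gaussian errors, whenever the condition holds, a suitably tuned algorithm that knows neither the system nor the number of regimes misclassifies an arbitrarily small share of dates. For switching vector autoregressions, under further density, rank and rate conditions, the paper bounds the classification error, gives a Gaussian lower bound, and derives limit distributions equal to those with observed regimes and factors.

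## 1 Introduction

Factor models of the business cycle usually place the regime in the law of motion of the factors. Following Hamilton (1989), Diebold and Rudebusch (1996) and Kim and Nelson (1998) let the factor mean switch, and Kim (1994) lets the coefficients of a state space system switch. The theory for large factor models has concentrated on switching loadings; see Liu and Chen (2016), Urga and Wang (2024) and Barigozzi and Massacci (2025). Qin and Qu (2026) study regime switching in disaggregated data.

Urga and Wang (2024) show that, when the number of series $N$ is large, a change in the loading space is recognized from the first observation after it occurs. They regard this as special to loadings. In their account a switch in the factor mean stays uncertain however large $N$ is, and little is lost by ignoring factor dynamics.

This paper asks exactly which switches a large cross section reveals. The answer depends on the dynamics. Let growth be $f_{1t}=g_{z_t}+u_t$, where $z_t$ is a two-state Markov chain with second eigenvalue $\lambda\neq0$, $g_1\ne g_2$, and $u_t$ is independent Gaussian white noise. Let a second factor adjust gradually to expected growth:
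$$f_{2t}=\alpha f_{2,t-1}+\sum\nolimits_{h\ge0}\beta^h\,\mathbb E(f_{1,t+h}\mid z_t,u_t),\qquad 0<\alpha,\beta<1 .$$
Only intercepts switch, and in each regime $f_t$ has a positive density on $\mathbb R^2$. One cross section therefore cannot reveal $z_t$. However,
$$f_{2t}-\alpha f_{2,t-1}-f_{1t}=\text{constant}+\frac{\beta\lambda}{1-\beta\lambda}\,g_{z_t},$$
so the current and previous cross sections together do. The reason is that one shock drives two factors. Models with fewer shocks than static factors are standard in structural factor analysis (Bai and Ng, 2007; Anderson and Deistler, 2008; Forni, Giannone, Lippi and Reichlin, 2009).

The paper has three main results.

First, Theorem 1 gives a necessary and sufficient condition for consistent real-time identification. It covers every stationary switching linear system whose shocks have positive densities and whose transition probabilities are positive and distinct. The errors must be independent of the system and weakly correlated across series. Factors may be weak, shocks may be nonfundamental, and no observability or controllability is assumed.

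Second, under the same condition the regime can be read from the data without knowing the system. Theorem 2 expresses the probability of the realized regime transition as a limit of ratios of masses of affine spaces. Theorem 3 turns this formula into an estimator, for strong factors, sub-Gaussian errors and suitable tuning constants.

Third, Theorems 4 and 5 treat switching vector autoregressions that satisfy a density bound. With $r$ factors, $q<r$ shocks, generic switching slopes and $N=O(T)$, the share of misclassified dates is $O_p(N^{-(r-q)/2})$. In a stable Gaussian design no rule has an error probability of smaller order. If only the intercept switches and the condition holds, all dates are classified correctly with probability approaching one. Under a rank condition and a rate condition, inference can proceed as if regimes and factors were observed.

The main difficulty is sufficiency in Theorem 1. The condition says that today's regime is revealed to someone who knows all past regimes. The econometrician knows none of them, so an induction has no starting point. Such inductions can fail in filtering (Kaijser, 1975; van Handel, 2012). Travers and Crutchfield (2011) prove that an observer does catch up for minimal finite-state sources whose next state is determined by the current state and output. The proof here reduces a system with a continuous hidden state to a countable problem of that kind.

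Three other ideas are borrowed. That short trajectories of a noiseless switched system lie on a union of subspaces is familiar in control theory (Vidal, Soatto, Ma and Sastry, 2003; Babaali and Egerstedt, 2004), and Vu and Liberzon (2008) recover modes and unknown inputs from a known initial state. The subspace recursion in Appendix A is the conditioned invariant recursion of Basile and Marro (1969). Step 2 of the algorithm adapts the robust fitting methods of Fischler and Bolles (1981) and Rousseeuw (1984).

Section 2 presents the model, the identification condition and the algorithm. Section 3 contains the assumptions and asymptotic results. Section 4 deals with the numbers of regimes and shocks, and Section 5 concludes. Proofs are in the appendix.

Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\delta_{NT}=\min\{\sqrt N,\sqrt T\}$. For a matrix or linear space $A$, $P_A$ is the orthogonal projector on its span and $M_A=I-P_A$. Positive constants $M$ and $c$ may change from line to line, and "w.p.a.1" means with probability approaching one. Lebesgue measure on a single point is the point mass.

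## 2 Identification and Estimation

The $N$-vector $x_t$ is observed for $t=1,\dots,T$ and satisfies
$$
\begin{aligned}
x_t&=\Lambda f_t+e_t,\\
f_t&=\mu_{z_t}+C_{z_t}s_{t-1}+D_{z_t}u_t,\\
s_t&=\nu_{z_t}+A_{z_t}s_{t-1}+B_{z_t}u_t .
\end{aligned}\tag{1}
$$
The factors $f_t\in\mathbb R^r$, state $s_t\in\mathbb R^n$, shocks $u_t\in\mathbb R^q$ and regime $z_t\in\{1,\dots,J\}$ are unobserved. Their joint law does not depend on $(N,T)$. The probability of moving from regime $k$ to regime $j$ is $Q_{jk}$. Switching loadings $\Lambda G_{z_t}$ on the state are included by taking $f_t=G_{z_t}s_t$.

The *autoregressive case* is the special case $s_t=(f_t',\dots,f_{t-p+1}')'$.

### 2.1 Identification

Let $\mathcal G_t$ be the $\sigma$-field generated by $(f_\tau,z_\tau)$, $\tau\le t$. Given the regime path, let $V_t$ be the linear space of changes in $s_t$ that can be produced by altering finitely many shocks dated $t$ or earlier without altering any factor dated $t$ or earlier. Define the *prediction space* of regime $j$ as
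$$\mathcal A_{tj}=\mu_j+C_j(s_{t-1}+V_{t-1})+\operatorname{span}D_j .$$
The assumptions cited below are stated in Section 3.1.

**Proposition 1.** *Under Assumption 1, $\mathcal A_{tj}$ is $\mathcal G_{t-1}$-measurable. Given $\mathcal G_{t-1}$ and $z_t=j$, the law of $f_t$ is equivalent to Lebesgue measure on $\mathcal A_{tj}$.*

The identification condition is
$$\Pr(\mathcal A_{tj}=\mathcal A_{tk})=0\quad\text{for all }j\ne k. \tag{ID}$$
It reduces to a rank test when every combination of shocks that moves the state also moves the factors on impact.

**Proposition 2.** *Let Assumption 1 hold and let $\ker D_j\subset\ker B_j$ for all $j$.*

*(1) Suppose that every affine hyperplane contains $s_t$ with probability zero. Then (ID) holds if and only if, for all $j\ne k$,*
$$\operatorname{span}D_j\ne\operatorname{span}D_k\quad\text{or}\quad M_{D_j}\,[\,\mu_j-\mu_k,\;C_j-C_k\,]\neq0 .$$

*(2) If every $D_j$ has rank less than $r$, then (ID) holds for Lebesgue almost every $(\mu_1,\dots,\mu_J)$, the rest of the model being fixed.*

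*(3) If two of the $D_j$ have rank $r$, then (ID) fails.*

Suppose that the loadings are $\Lambda G_j$ and each $B_j$ has full row rank. Then $\mathcal A_{tj}=\operatorname{span}G_j$, and (ID) says that the loading spaces differ. This is the distinction drawn by Urga and Wang (2024).

Their negative statement about means is also correct for the single-index model of Diebold and Rudebusch (1996), where the switch enters through the same channel as the shock. Part (2) shows that it is exceptional in the larger class with $q<r$.

### 2.2 Flats

The estimator uses a decomposition that every random vector $v$ possesses. Proceeding upward in dimension, call an affine space $S$ a *flat* of $v$ if, with positive probability, $v$ lies in $S$ and in no flat of lower dimension. That probability is the *mass* of $S$. By Lemma 1 there are countably many flats, and $v$ almost surely lies in a unique flat of least dimension.

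Let $v_t^\ell=(f_t',\dots,f_{t-\ell+1}')'$. Let $S_t^\ell$ be the least flat containing $v_t^\ell$, let $m_t^\ell$ be its mass, and put
$$\gamma_t^\ell=m_t^{\ell+1}/m_{t-1}^{\ell}. \tag{2}$$
This ratio depends only on the law of the factors and on $f_t,\dots,f_{t-\ell}$.

### 2.3 Algorithm

Choose a window length $\ell$ and constants $\pi,\kappa\in(0,1)$. Set $\eta=(\log T)/\delta_{NT}$. Dates without a complete window are discarded.

*Step 1 (factors).* Let $\hat W$ contain the first $r$ orthonormal eigenvectors of $\sum_tx_tx_t'$, and set $\hat f_t=\hat W'x_t/\sqrt N$.

*Step 2 (flats).* Let $\hat y_t$ be $(1,\hat f_t',\dots,\hat f_{t-\ell+1}')'$ scaled to unit length. The leading 1 turns affine spaces into linear spaces. All dates start unassigned. For a linear space $S$, let $\varrho(S)$ be the $\lceil\pi T\rceil$-th smallest distance from an unassigned $\hat y_t$ to $S$, or $\infty$ if too few dates remain.

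Start with $a=1$ and minimize $\varrho$ over the $a$-dimensional spaces spanned by $a$ unassigned $\hat y_t$. If the minimum is at most $\eta$, record the minimizer, form a class of all unassigned dates within $\eta$ of it, and repeat. Otherwise increase $a$ by one. After $a=r\ell+1$, put the remaining dates in one last class. Let $\hat m_t^\ell$ be the share of dates in the class of $t$.

*Step 3 (regimes).* Run Step 2 for $\ell$ and $\ell+1$, and set $\hat\gamma_t=\hat m_t^{\ell+1}/\hat m_{t-1}^\ell$. Keep date $t$ if at least $\kappa T$ dates $\tau$ have $|\hat\gamma_\tau-\hat\gamma_t|\le\kappa$. Sort the kept values and cut them into groups at gaps larger than $4\kappa$.

Say that group $b'$ follows group $b$ if at least $\kappa T$ dates have $t-1\in b$ and $t\in b'$. Merge groups that have the same followers. The merged groups define $\hat z_t$, and dates not kept receive an arbitrary label.

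In the autoregressive case Step 3 can be replaced by a simpler rule.

*Step 3′.* Run Step 2 with $\ell=p+1$. Assign $t$ to the recorded space $\hat S$ that minimizes $\operatorname{dist}(\hat y_t,\hat S)+\eta\dim\hat S$.

Once the recorded spaces and counts are available, the classification of date $t$ uses only $x_t$ and its lags. No starting values are needed. For fixed $r$ and $\ell$ the cost is polynomial in $(N,T)$, although the degree grows with $r\ell$.

## 3 Asymptotic Results

### 3.1 Assumptions

Let $\mathcal H_t$ be generated by $(z_\tau,u_\tau,s_\tau)$, $\tau\le t$.

**Assumption 1.** (1) The process $(z_t,u_t,s_t)_{t\in\mathbb Z}$ is strictly stationary and ergodic. (2) $\Pr(z_t=j\mid\mathcal H_{t-1})=Q_{jz_{t-1}}$, and all $Q_{jk}$ are positive. (3) Given $\mathcal H_{t-1}$ and $z_t$, the shock $u_t$ has an everywhere positive Lebesgue density.

The shocks may be non-Gaussian, conditionally heteroscedastic and correlated with the current regime.

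**Assumption 2.** The $J^2$ entries of $Q$ are distinct.

Some asymmetry is indispensable. Take $z_t\in\{-1,1\}$, $s_t=z_t$ and $f_t=z_ts_{t-1}$. Then (ID) holds, but for a symmetric chain the paths $(z_t)$ and $(-z_t)$ cannot be told apart.

**Assumption 3.** The errors are independent of $(z_t,u_t,s_t)_{t\in\mathbb Z}$, with $\mathbb Ee_t=0$ and $\|\mathbb Ee_te_t'\|\le M$. The smallest eigenvalue of $\Lambda'\Lambda$ tends to infinity.

**Assumption 4.** (1) The eigenvalues of $\Lambda'\Lambda/N$ lie in $[1/M,M]$, and $\mathbb Ef_tf_t'$ is finite and positive definite. (2) $\mathbb E\exp(\sum_{i,t}a_{it}e_{it})\le\exp(M\sum_{i,t}a_{it}^2)$ for all real $a_{it}$. (3) $(\log T)^4/N\to0$.

Assumption 4 is needed only for estimation. It allows heteroscedasticity and weak serial and cross-sectional dependence.

In the autoregressive case define
$$\mathcal S_j=\{(f',s')':\ f-\mu_j-C_js\in\operatorname{span}D_j\},$$
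an affine space of dimension $rp+\operatorname{rank}D_j$.

**Assumption 5.** The model is autoregressive. Given $z_t=j$, the vector $v_t^{p+1}$ has a density on $\mathcal S_j$ bounded by $M\exp(-|v|/M)$.

Under Assumption 5, Proposition 2(1) shows that (ID) holds exactly when the $\mathcal S_j$ are distinct.

The *Gaussian design* is the following autoregressive model:

- The $u_t$ are i.i.d. $\mathcal N(0,I_q)$ and independent of the chain, each $D_j$ has rank $q$, and the $e_{it}$ are i.i.d. $\mathcal N(0,1)$.
- Every product of $h$ matrices $A_j$ has norm at most $Me^{-ch}$.
- For some $h$, along every regime path of length $h$, the $h$ shocks can move the state in any direction.

Given the regime path, $s_t$ is then Gaussian with bounded mean and with covariance eigenvalues in $[c,M]$. Hence Assumption 5 holds, and the density is also bounded below on bounded sets.

### 3.2 Asymptotic Results

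**Consistent identification of the current regime**

Let $R_{NT}$ be the smallest probability of misclassifying $z_T$ from $x_1,\dots,x_T$ when the model is known. Thus $R_{NT}\to0$ exactly when the filtered regime probabilities are consistent for the indicators $1_{z_T=j}$.

**Theorem 1.** *Under Assumptions 1–3, $R_{NT}\to0$ as $(N,T)\to\infty$ if and only if (ID) holds. If (ID) fails, then $\inf_{N,T}R_{NT}>0$.*

The key step is the following formula.

**Theorem 2.** *Under Assumption 1 and (ID), $\gamma_t^\ell\overset p\to Q_{z_tz_{t-1}}$ as $\ell\to\infty$.*

The left side does not involve the system matrices or their dimensions. Under Assumption 2 the limit takes $J^2$ values, and two values have the same possible successors exactly when they share the current regime. Among models satisfying Assumptions 1 and 2 and (ID), the law of the factors therefore determines $J$, $Q$ and the map from factor histories to $z_t$, up to labels.

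**Estimation of the regimes when the system is unknown**

**Theorem 3.** *Let Assumptions 1–4 and (ID) hold, and let $\kappa$ be sufficiently small. For every $\varepsilon>0$ there is $\ell_0$ with the following property. For each $\ell\ge\ell_0$ and every sufficiently small $\pi$ outside a countable set, Steps 1–3 misclassify at most $\varepsilon T$ dates, after relabelling, w.p.a.1 as $(N,T)\to\infty$.*

Within this class, whenever an observer who knows the model can identify the regime, an observer who does not can come arbitrarily close. The required tuning constants depend on the model.

**Convergence rate of the estimated regimes**

In the autoregressive case put
$$d=\min\{\dim\mathcal S_j-\dim(\mathcal S_j\cap\mathcal S_k):\ j\ne k,\ \dim\mathcal S_k\le\dim\mathcal S_j\},$$
where an empty intersection contributes $\infty$. A nonempty intersection contributes $\operatorname{rank}M_{D_k}[\,C_j-C_k,\ D_j\,]$. If each $D_j$ has rank $q<r$ and the slopes $C_j$ are generic, then $d=r-q$. If only the intercept switches and (ID) holds, then $d=\infty$.

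**Theorem 4.** *Let Assumptions 1 and 3–5 and (ID) hold, let $\pi<\min_j\Pr(z_t=j)$, and use Step 3′. After relabelling, the following hold.*

*(1) If $d<\infty$, the share of misclassified dates is $O_p(\eta^d)$. It is $O_p(\delta_{NT}^{-d})$ if all $D_j$ have the same rank.*

*(2) If $d=\infty$, every date is classified correctly w.p.a.1.*

*(3) In the Gaussian design with $d<\infty$, any rule based on the whole panel and the true parameters misclassifies each date with probability at least $cN^{-d/2}$.*

In the Gaussian design with $N=O(T)$, parts (1) and (3) have the same order. Neither knowledge of the parameters nor later observations improve that order.

**Limit distributions of the estimated dynamics**

Let $\Pi_j=(\mu_j,C_j)$, $\bar s_t=(1,s_t')'$ and $\Sigma_j=\mathbb E(1_{z_t=j}\bar s_{t-1}\bar s_{t-1}')$. Let $\hat\Pi_j$ be the least squares coefficient of $\hat f_t$ on a constant and $p$ lags, over the dates with $\hat z_t=j$. Let $\hat Q$ contain the transition frequencies of $\hat z_t$. Put $H=\hat W'\Lambda/\sqrt N$ and $H_\ell=\operatorname{diag}(1,I_\ell\otimes H)$.

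**Theorem 5.** *In the setting of Theorem 4, suppose that $2\le d\le\infty$ and $\sqrt T(\log T)^4/N\to0$. Suppose also that $u_t$ has mean zero and identity covariance given $\mathcal H_{t-1}$ and $z_t$. Then*
$$\sqrt T\operatorname{vec}(H^{-1}\hat\Pi_jH_p-\Pi_j)\overset d\to\mathcal N(0,\ \Sigma_j^{-1}\otimes D_jD_j'),$$
$$\sqrt T(\hat Q_{jk}-Q_{jk})\overset d\to\mathcal N\big(0,\ Q_{jk}(1-Q_{jk})/\Pr(z_t=k)\big).$$

These are the limits obtained when $f_t$ and $z_t$ are observed. The rotation $H$ is common to all regimes, so the estimated dynamics can be compared across regimes.

## 4 Determining the Number of Regimes and the Number of Shocks

The number of static factors $r$ is taken as given. It can be estimated as in Bai and Ng (2002), since the first equation of (1) has constant loadings. The algorithm itself supplies the number of regimes.

**Theorem 6.** *(1) Under the conditions and tuning of Theorem 3, the number of merged groups in Step 3 equals $J$ w.p.a.1.*

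*(2) Under the conditions of Theorem 4, w.p.a.1 Step 2 records exactly $J$ spaces $\hat S_1,\dots,\hat S_J$. After relabelling, $\dim\hat S_j-rp-1=\operatorname{rank}D_j$ for every $j$.*

Part (2) allows the number of active shocks to differ across regimes. It includes nested cases, such as a shock that is present only in crises.

## 5 Conclusions

Under the assumptions of Theorem 1, a large cross section reveals the current regime exactly when the regime changes the affine space in which the next factor value must lie. A change of loading space is one way for this to happen. With fewer shocks than factors, changes in intercepts and slopes typically do so as well. Ignoring the dynamics can then turn a vanishing classification error into a permanent one.

Several questions are left open. For systems with a hidden state, this paper gives no convergence rate and does not characterize identification with a delay. The tuning in Theorem 3 is not data driven. The results concern exact rank deficiency, and their finite sample relevance has not been examined by simulation or with data.

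# APPENDIX

All $\sigma$-fields are completed, and relations between events hold up to null sets. Write $\delta=\delta_{NT}$.

## A Details for Propositions 1 and 2

**Proof of Proposition 1.**

*Step (1): two recursions with the same predictions.* For a linear space $V\subset\mathbb R^n$ define
$$\Phi_j(V)=\{A_jv+B_ju:\ v\in V,\ C_jv+D_ju=0\},\qquad \Psi_j(V)=C_jV+\operatorname{span}D_j .$$
Both maps preserve inclusion. Let $V_t^\ell$ and $\bar V_t^\ell$ be the images of $\{0\}$ and $\mathbb R^n$ under $\Phi_{z_t}\circ\dots\circ\Phi_{z_{t-\ell+1}}$. The first increases with $\ell$ and the second decreases, so both are eventually constant. The first limit is $V_t$. Call the second $\bar V_t$. Then
$$V_t\subset\bar V_t,\qquad V_t=\Phi_{z_t}(V_{t-1}),\qquad \bar V_t=\Phi_{z_t}(\bar V_{t-1}).$$

The image of $V\times\mathbb R^q$ under $(v,u)\mapsto(C_jv+D_ju,\ A_jv+B_ju)$ has dimension $\dim\Psi_j(V)+\dim\Phi_j(V)$. Enlarging $V$ raises this dimension by at most the number of dimensions added. With $\Delta_t=\dim\bar V_t-\dim V_t$, it follows that
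$$0\le\dim\Psi_{z_t}(\bar V_{t-1})-\dim\Psi_{z_t}(V_{t-1})\le\Delta_{t-1}-\Delta_t .$$
By stationarity the right side has mean zero, so the middle term vanishes almost surely. Every value of $z_t$ has positive probability given $\mathcal H_{t-1}$. Hence $\Psi_j(\bar V_{t-1})=\Psi_j(V_{t-1})$ for all $j$, and
$$\mathcal A_{tj}=\mu_j+C_j(s_{t-1}+\bar V_{t-1})+\operatorname{span}D_j. \tag{3}$$

*Step (2): measurability.* A *word* is a finite sequence $w=(w_0,\dots,w_{a-1})$ of regimes, of length $|w|=a\ge1$. Consider all initial states and shocks that generate the actual $f_{t-a+1},\dots,f_t$ when the regime at date $t-i$ is $w_i$. Let $K_t(w)$ be the set of resulting states at date $t$. It depends only on $w$ and $v_t^a$.

For the true word of length $\ell$, $K_t(w)=s_t+\bar V_t^\ell$. Thus $s_t+\bar V_t$ is $\mathcal G_t$-measurable, and by (3) $\mathcal A_{tj}$ is $\mathcal G_{t-1}$-measurable.

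*Step (3): the conditional law.* Condition on $\mathcal H_{t-1-\ell}$ and on $z_{t-\ell},\dots,z_t$, with $z_t=j$. By Assumption 1, $(u_{t-\ell},\dots,u_t)$ has a positive density. The vector $(f_{t-\ell},\dots,f_t)$ is an affine image of it, so its law is equivalent to Lebesgue measure on an affine space.

Conditioning also on $f_{t-\ell},\dots,f_{t-1}$ makes the law of $f_t$ equivalent to Lebesgue measure on the fibre
$$\mu_j+C_j(s_{t-1}+V_{t-1}^\ell)+\operatorname{span}D_j .$$
On the event $\{V_{t-1}^\ell=V_{t-1}\}\in\mathcal G_{t-1}$, this fibre is the $\mathcal G_{t-1}$-measurable space $\mathcal A_{tj}$. A mixture of laws equivalent to one measure is equivalent to that measure. On this event we may therefore reduce the conditioning to $\mathcal G_{t-1}$ and $z_t$. These events increase to the whole space as $\ell\to\infty$. ∎

**Proof of Proposition 2.** The kernel condition gives $\Phi_j(\{0\})=\{0\}$, so $V_t=\{0\}$. Thus $\mathcal A_{tj}=\mathcal A_{tk}$ exactly when $\operatorname{span}D_j=\operatorname{span}D_k$ and
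$$M_{D_j}\{\mu_j-\mu_k+(C_j-C_k)s_{t-1}\}=0 .$$
This equation either holds identically in $s_{t-1}$ or confines $s_{t-1}$ to a hyperplane, which proves (1). If $M_{D_j}\ne0$, then for each $s_{t-1}$ it holds only on a null set of intercepts, and Fubini's theorem gives (2). In case (3) both prediction spaces equal $\mathbb R^r$. ∎

## B Details for Theorems 1 and 2

**Lemma 1.** *A random vector $v$ has countably many flats and almost surely lies in a unique flat $S(v)$ of least dimension. For every fixed affine space $S$, almost surely*
$$v\in S\iff S(v)\subset S. \tag{4}$$

**Proof.** By the definition of a flat, if $S$ has dimension $a$, then almost surely on $\{v\in S\}$ the vector $v$ lies in a flat of dimension at most $a$.

Apply this to the intersection of two distinct flats of equal dimension. Their defining events are almost surely disjoint, so by induction on dimension there are countably many flats and the least one is unique. Applying it to the whole space gives existence. Finally, if a flat $S'$ is not contained in $S$, applying it to $S'\cap S$ gives $\Pr(S(v)=S',\,v\in S)=0$. This proves (4). ∎

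Call $\{v_t^\ell\in S\}$, for a fixed affine space $S$, an *affine event* at date $t$. By Lemma 1, $\sigma(S_t^\ell)$ is generated by the affine events of window length $\ell$. Hence $S_t^\ell$ and $S_{t-1}^\ell$ are both functions of $S_t^{\ell+1}$.

In particular, $\gamma_t^\ell$ is the conditional probability of the realized value of $S_t^{\ell+1}$ given $S_{t-1}^\ell$. The $\sigma$-fields $\mathcal L_t=\sigma(S_t^\ell:\ell\ge1)$ increase with $t$, and $\mathcal L_t$ contains every affine event at date $t$.

**Proof of Theorem 2.**

*Step (1): a countable description of the past.* Enumerate all words. Let $\omega_t$ be the first word $w$ with $w_0=z_t$ and $K_t(w)=s_t+\bar V_t$. Such a word exists, because a sufficiently long true word qualifies. Define
$$\mathcal A_t(w,j)=\mu_j+C_jK_{t-1}(w)+\operatorname{span}D_j,\qquad \Omega(w,j)=\{\mathcal A_t(w,j)=\mathcal A_{tz_t}\}.$$
By (3), $\mathcal A_{tj}=\mathcal A_t(\omega_{t-1},j)$. Condition (ID) therefore gives
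$$\Omega(w,j)\cap\{\omega_{t-1}=w\}=\{z_t=j,\ \omega_{t-1}=w\}. \tag{5}$$

The relation $s\in K_t(w)$ defines a fixed affine space of pairs $(s,v_t^{|w|})$. So when $K_t(w)$ and $\mathcal A_t(w,j)$ are nonempty, they are translates of nonrandom linear spaces. It also follows that $\{f_t\in\mathcal A_t(w,j)\}$ and $\{K_t(w)=K_t(w')\ne\emptyset\}$ are empty or affine events at date $t$.

The countably many spaces $\mathcal A_t(w,j)$ are $\mathcal G_{t-1}$-measurable. By Proposition 1, such a space contains $f_t$ only if it contains $\mathcal A_{tz_t}$, and $\mathcal A_{tz_t}$ is itself on the list. Thus $\Omega(w,j)$ occurs exactly when $\mathcal A_t(w,j)$ contains $f_t$ and no listed space of smaller dimension does. Hence $\Omega(w,j)\in\mathcal L_t$.

*Step (2): updating.* Suppose $\omega_{t-1}=w$. By (5), the events $\Omega(w,\cdot)$ determine $j=z_t$. The word $jw$, obtained by placing $j$ in front of $w$, satisfies
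$$K_t(jw)=s_t+\Phi_j(\bar V_{t-1})=s_t+\bar V_t .$$
So $\omega_t$ is the first word $w'$ with $w'_0=j$ and $K_t(w')=K_t(jw)\neq\emptyset$. All the events used here belong to $\mathcal L_t$. There is therefore an $\mathcal L_t$-measurable random map $g_t$ on words such that $\omega_t=g_t(\omega_{t-1})$.

*Step (3): new affine events carry no information about $\omega_{t-1}$.* Put
$$a_w=\Pr(\omega_{t-1}=w\mid\mathcal L_{t-1}),\quad b_w=\Pr(\omega_{t-1}=w\mid\mathcal L_t),\quad a'_w=\Pr(\omega_t=w\mid\mathcal L_t).$$
By Step (2), $a'_w$ is the sum of $b_{w'}$ over $g_t(w')=w$. Hence $\sum_w(a'_w)^2\ge\sum_wb_w^2$. Since $a_w=\mathbb E(b_w\mid\mathcal L_{t-1})$,
$$\mathbb E\sum\nolimits_w(a'_w)^2\ \ge\ \mathbb E\sum\nolimits_wa_w^2+\mathbb E\sum\nolimits_w(b_w-a_w)^2 .$$
By stationarity the first two expectations are equal, and they are at most one. Therefore $b_w=a_w$ for every $w$.

Now take the probability of each side of (5) given $\mathcal L_{t-1}$. The left side gives
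$$\mathbb E(1_{\Omega(w,j)}b_w\mid\mathcal L_{t-1})=a_w\Pr(\Omega(w,j)\mid\mathcal L_{t-1}).$$
By Assumption 1(2), the right side gives $a_wQ_{jw_0}$. Since $a_w>0$ on $\{\omega_{t-1}=w\}$,
$$\Pr(\Omega(w,j)\mid\mathcal L_{t-1})=Q_{jz_{t-1}}\quad\text{on }\{\omega_{t-1}=w\}. \tag{6}$$

*Step (4): finite windows.* Fix $(w,j)$ and $\ell\ge|w|$. For a flat $S$ of $v_{t-1}^\ell$, let $\Gamma(S,w,j)$ be the affine space of pairs $(f,v)$ such that $v\in S$ and $f$ belongs to $\mathcal A_t(w,j)$ evaluated at $v_{t-1}^\ell=v$.

On $\Omega(w,j)\cap\{S_{t-1}^\ell=S\}$, the vector $v_t^{\ell+1}$ lies in $\Gamma(S,w,j)$. A proper affine subspace of $\Gamma(S,w,j)$ either projects onto a proper subspace of $S$ or has fibres of smaller dimension. By (4) in the first case, and by Proposition 1 in the second, it contains $v_t^{\ell+1}$ with probability zero on this event. As there are countably many flats,
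$$\Omega(w,j)\subset\Omega^\ell:=\{S_t^{\ell+1}=\Gamma(S_{t-1}^\ell,w,j)\}.$$

If $|\omega_{t-1}|\le\ell$, the same inclusion applied to $(\omega_{t-1},z_t)$ shows that the fibre of $S_t^{\ell+1}$ over $v_{t-1}^\ell$ is $\mathcal A_{tz_t}$. In that case $\Omega^\ell$ implies $\Omega(w,j)$. Hence
$$\Pr(\Omega^\ell\setminus\Omega(w,j))\le\Pr(|\omega_{t-1}|>\ell)\to0 .$$

On $\Omega(w,j)$ we have $\gamma_t^\ell=\Pr(\Omega^\ell\mid S_{t-1}^\ell)$. By the last display and martingale convergence, this conditional probability converges in probability to $\Pr(\Omega(w,j)\mid\mathcal L_{t-1})$. Equations (5) and (6) now give the claim on each of the countably many events $\{\omega_{t-1}=w,\ z_t=j\}$. ∎

**Proof of Theorem 1.**

*Step (1): sufficiency.* Let (ID) hold and fix $\varepsilon>0$. By Theorem 2 and Assumption 2, there are $\ell$ and a Borel function $\phi$ with values in $\{1,\dots,J\}$ such that $\Pr(\phi(v_T^\ell)\ne z_T)<\varepsilon$. Choose a bounded continuous $\psi$ with $\mathbb E|\psi(v_T^\ell)-\phi(v_T^\ell)|<\varepsilon$.

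By Assumption 3, $(\Lambda'\Lambda)^{-1}\Lambda'x_t-f_t\to0$ in mean square, uniformly in $t$. Evaluate $\psi$ at these estimates and round to the nearest label. The error probability of this rule has limit superior at most $5\varepsilon$. Hence $R_{NT}\to0$.

*Step (2): necessity.* Suppose that $\mathcal A_{Tj}=\mathcal A_{Tk}$ with positive probability. On that event, by Proposition 1, the two conditional laws of $f_T$ are equivalent, and both regimes have positive prior probability. An observer of $\mathcal G_{T-1}$ and $f_T$ therefore has a positive minimal error probability, which does not depend on $T$. Since the errors are independent of the system, $R_{NT}$ is at least this number. ∎

## C Details for Theorems 3 and 6

Let $W$ be an orthonormal basis of $\operatorname{span}\Lambda$. Put $\xi_t=1+|W'e_t|+|e_t|/\sqrt N$ and $\epsilon_t=\hat f_t-Hf_t$. By Assumption 4(2) and Jensen's inequality, $\mathbb E\exp(c\xi_t^2)\le M$. Thus $\xi_t$ has bounded moments of all orders, and $\max_t\xi_t=O_p(\sqrt{\log T})$.

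**Lemma 2.** *Under Assumptions 1, 3 and 4, the following hold.*

*(1) $\|H\|+\|H^{-1}\|\le M$ w.p.a.1.*

*(2) $|\epsilon_t|\le Y\xi_t/\delta$ for all $t$, where $Y=O_p(1)$.*

*(3) If the scalars $a_t$ are independent of the errors and $\sum_ta_t^2=O_p(T)$, then $T^{-1}\sum_t\epsilon_ta_t=O_p(\delta^{-2})$.*

**Proof.** Let $E=(e_1,\dots,e_T)$. A union bound over nets of the two unit spheres gives $\|E\|=O_p(\sqrt N+\sqrt T)$. The matrix $\Lambda(f_1,\dots,f_T)$ has rank $r$, and its $r$-th singular value is at least $c\sqrt{NT}$ w.p.a.1.

Wedin's (1972) theorem bounds the change in the leading singular space by a constant times the norm of the perturbation divided by this singular value. So $\|\hat W-WO\|=O_p(\delta^{-1})$ for some orthogonal $O$. Since $\epsilon_t=\hat W'e_t/\sqrt N$, parts (1) and (2) follow.

For (3), write $a=(a_1,\dots,a_T)'$. The norm of the average is at most
$$\frac{|W'Ea|+\|\hat W-WO\|\,\|E\|\,|a|}{T\sqrt N}=O_p((NT)^{-1/2})+O_p(\delta^{-2}).\qquad∎$$

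Let $y_t$ be $(1,v_t^{\ell\prime})'$ scaled to unit length, and identify affine spaces with the corresponding linear spaces. Multiply all $\hat y_t$ and all recorded spaces by $H_\ell^{-1}$, and rescale the vectors to unit length. By Lemma 2(1) this changes distances by bounded factors, which affects none of the orders below. Lemma 2(2) then gives the following fact.

**(E)** $\max_t|\hat y_t-y_t|=o_p(\eta)$. For each fixed $\theta>0$, w.p.a.1 all but $\theta T$ dates satisfy a common bound $|\hat y_t-y_t|=O_p(\delta^{-1})$.

**Lemma 3.** *Let Assumptions 1, 3 and 4 hold, and fix $\ell$. For every $\pi$ outside a countable set, the following holds w.p.a.1. Each flat of mass greater than $\pi$ is within $O_p(\delta^{-1})$ of its own recorded space of the same dimension, whose class contains all but $o_p(T)$ of its dates.*

*If all flats have mass greater than $\pi$, then $\pi$ is not exceptional and no other space is recorded.*

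**Proof.** For a finite union $U$ of linear spaces put $\mathsf P_U(S)=\Pr(y_t\in S\setminus U)$. By (4), every linear space defines the same event as the span of the flats it contains, which is the span of finitely many flats. So the numbers $\mathsf P_U(S)$ form a countable set, and we take $\pi$ outside it. If all flats have mass greater than $\pi$, each of these numbers is zero or greater than $\pi$.

*Step (1): induction hypothesis.* Suppose that the algorithm is at dimension $a$ and that, for some $U$ from a finite nonrandom list:

- (i) the unassigned dates agree with $\{t:y_t\notin U\}$ up to $o_p(T)$ dates;
- (ii) $\mathsf P_U(S)<\pi$ whenever $\dim S<a$.

This holds initially with $U=\emptyset$ and $a=1$. We argue for each possible $U$ separately, using the following fact.

**(U)** Let $\mathcal K$ be a compact set of linear spaces of one dimension, on which $\mathsf P_U<\pi$. Then there are $c>0$ and $\pi'<\pi$ such that $\mathsf P_U\le\pi'$ on $\mathcal K$ and, w.p.a.1, no $S\in\mathcal K$ has more than $\pi'T$ unassigned $y_t$ within distance $c$.

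To see this, give each $S\in\mathcal K$ a neighbourhood of $\mathsf P_U$-measure less than $\pi$. Cover $\mathcal K$ by finitely many balls of half those radii, and apply the ergodic theorem to the finitely many neighbourhoods. By (ii), fact (U) applies to the set of all spaces of dimension $a-1$.

Let $\mathcal T$ be the set of $a$-dimensional spaces with $\mathsf P_U(S)>\pi$. This set is finite. Otherwise distinct $S_i\in\mathcal T$ would converge to some $S$ with $S_i\ne S$. Then $\mathsf P_U(S_i\setminus S)\to0$ and $\mathsf P_U(S_i\cap S)\le\pi'$, a contradiction.

*Step (2): if $\mathcal T$ is nonempty, a space is recorded.* Take $S\in\mathcal T$. By (E) and (U) we can choose successively $a$ unassigned dates with $y_t\in S$ and error $O_p(\delta^{-1})$, each at distance at least $c$ from the span of the earlier ones. The span of their $\hat y_t$ is within $O_p(\delta^{-1})$ of $S$. Since $\mathsf P_U(S)>\pi$, the minimum of $\varrho$ is $O_p(\delta^{-1})$. This is less than $\eta$ w.p.a.1.

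*Step (3): a recorded space is close to a member of $\mathcal T$.* Let $\hat S$ be recorded. Apply (U) to the complement of an arbitrarily small open neighbourhood of $\mathcal T$. Since $\eta\to0$, w.p.a.1 $\mathcal T$ is nonempty and $\hat S$ is within $o_p(1)$ of some $S\in\mathcal T$. All but $o_p(T)$ of the $\lceil\pi T\rceil$ unassigned dates nearest to $\hat S$ then have $y_t\in S$.

Let $b\in S$ be a unit leading right singular vector of $M_{\hat S}P_S$. By (E), and by (U) applied to $S\cap b^\perp$, one of those dates has $|b'y_t|\ge c$ and error $O_p(\delta^{-1})$. Using Step (2),
$$c\,\|M_{\hat S}P_S\|\le\operatorname{dist}(y_t,\hat S)=O_p(\delta^{-1}).$$

As $\eta\to0$ and $\eta\delta\to\infty$, the new class consists of the unassigned dates with $y_t\in S$, up to $o_p(T)$ dates. So (i) and (ii) hold with $U\cup S$. If $\mathcal T$ is empty, nothing is recorded and they hold with $a+1$. The induction ends after a bounded number of steps, since at most $1/\pi$ spaces are recorded.

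*Step (4): conclusion.* By (4), the dates of a flat enter $U$ only through a space containing that flat. A flat of mass greater than $\pi$ therefore stays in $\mathcal T$, at the stage of its own dimension, until it is recorded.

If all flats have mass greater than $\pi$, those of dimension less than $a$ lie in $U$ at stage $a$. Every member of $\mathcal T$ is then a flat. ∎

**Proof of Theorem 3 and Theorem 6(1).** Choose $\kappa$ so that $8\kappa$ is less than every gap between entries of $Q$, and $2\kappa$ is less than the probability of every sequence of three consecutive regimes. We may assume $\varepsilon<\kappa/4$. By Theorem 2, choose $\ell_0$ so that, for $\ell\ge\ell_0$,
$$\Pr(|\gamma_t^\ell-Q_{z_tz_{t-1}}|>\kappa/4)<\varepsilon/2 .$$

*Step (1): the ratios.* Fix such an $\ell$. Let $\theta(\pi)$ be the total mass of the flats with mass at most $\pi$, summed over the windows $\ell$ and $\ell+1$. Then $\theta(\pi)\to0$ as $\pi\to0$.

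By Lemma 3, outside a share $\theta(\pi)+o_p(1)$ of dates, both estimated masses in $\hat\gamma_t$ are within $\theta(\pi)+o_p(1)$ of the true masses. The true masses are positive almost surely. For small $\pi$, therefore, w.p.a.1 all but $\varepsilon T$ dates satisfy
$$|\hat\gamma_t-Q_{z_tz_{t-1}}|\le\kappa/2 .$$
Call these dates good.

*Step (2): the groups.* Each pair $(j,k)$ occurs at more than $\kappa T$ good dates, so every good date is kept. Every kept value is within $\kappa$ of a good value, and hence within $3\kappa/2$ of an entry of $Q$. Kept values near the same entry differ by at most $3\kappa$, and those near different entries by more than $5\kappa$. Thus the groups correspond one to one to the pairs $(j,k)$, and each good date is in the group of $(z_t,z_{t-1})$.

At most $2\varepsilon T<\kappa T/2$ consecutive pairs of dates involve a date that is not good. So group $(j',k')$ follows group $(j,k)$ exactly when $k'=j$. Merging produces $J$ groups, indexed by the current regime, and classifies every good date correctly. ∎

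**Proof of Theorem 6(2).** By Assumption 5 and (ID), the flats of $v_t^{p+1}$ are $\mathcal S_1,\dots,\mathcal S_J$, with masses $\Pr(z_t=j)>\pi$. Apply Lemma 3. ∎

## D Proof of Theorem 4

*Step (1): the error event.* Put $\bar\xi_t=\xi_t+\dots+\xi_{t-p}$. By Lemmas 2 and 3, there is $Y=O_p(1)$ such that $\operatorname{dist}(\hat y_t,\hat S_{z_t})\le Y\bar\xi_t/\delta$ for all $t$. This bound is $o_p(\eta)$ uniformly in $t$. So w.p.a.1 no date is assigned to a space of larger dimension than its own.

If $z_t=j$ and $\hat z_t=k$ with $\dim\mathcal S_k\le\dim\mathcal S_j$, then, after enlarging $Y$,
$$\operatorname{dist}(y_t,\mathcal S_k)\le Y\bar\xi_t/\delta+M\eta\,1\{\dim\mathcal S_k<\dim\mathcal S_j\}. \tag{7}$$
Here, as in Appendix C, the distance is to the associated linear space.

*Step (2): parts (1) and (2).* Write $v=v_t^{p+1}$. If $\mathcal S_j\cap\mathcal S_k$ is empty, the left side of (7) is at least $c/(1+|v|)$. Assumption 5 gives $\max_t|v_t^{p+1}|=O_p(\log T)$, and Assumption 4(3) gives $\eta\log T\to0$. Hence w.p.a.1 no such error occurs, which proves part (2).

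Otherwise choose orthogonal coordinates $(v_1,v_2)$ on $\mathcal S_j$ in which the intersection is $\{v_1=0\}$. Then $v_1$ has dimension at least $d$, and the left side of (7) is at least $c|v_1|/(1+|v_1|+|v_2|)$. Integrating the density bound first over $v_1$ gives, for all $a>0$,
$$\Pr(z_t=j,\ \operatorname{dist}(y_t,\mathcal S_k)\le a)\le Ma^d .$$

The variable $\bar\xi_t$ is independent of $(z_t,v)$ and has bounded moments. Replace $Y$ in (7) by any fixed number. The expected share of dates satisfying (7) is then $O(\eta^d)$, and it is $O(\delta^{-d})$ when the dimensions are equal. Markov's inequality and $Y=O_p(1)$ prove part (1).

*Step (3): part (3).* Let $(j,k)$ attain $d$, and put $I=\mathcal S_j\cap\mathcal S_k$. There is an affine bijection $\chi:\mathcal S_j\to\mathcal S_k$ that fixes $I$ pointwise and preserves the lag coordinates $s$.

To construct it, place the origin in $I$. The projection on $s$ maps each of the two spaces onto $\mathbb R^{rp}$, with a kernel of dimension $q$. In each space take a basis consisting of:

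- a common basis of $I$;
- vectors completing $I\cap\{s=0\}$ to the kernel;
- lifts of a common basis of a complement to the projection of $I$.

Let $\chi$ match the two bases.

Let $\mathcal B$ be the set of points of $\mathcal S_j$ within distance one of a fixed point of $I$ and within $N^{-1/2}$ of $I$. Then
$$\Pr(z_t=j,\ v_t^{p+1}\in\mathcal B)\ge cN^{-d/2},\qquad |\chi(v)-v|\le MN^{-1/2}\ \text{ for }v\in\mathcal B. \tag{8}$$

On the event in (8), transform the history as follows. Replace $z_t$ by $k$ and $v_t^{p+1}$ by $\chi(v_t^{p+1})$. Keep everything before $t$, and keep the regimes and shocks after $t$. The image of the probability law restricted to this event is at most $M$ times the original law. This is because the transition probabilities are positive, $\chi$ has a constant Jacobian on fibres, and the conditional density of $f_t$ is bounded above and below on bounded sets.

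By (8) and the decay of products of the $A_j$, the resulting change in the factors satisfies $\sum_\tau|\Lambda\,\Delta f_\tau|^2\le M$. Given the original and the transformed history, the panel thus has two Gaussian laws with identity covariance and means a bounded distance apart. For any rule, the probability of not reporting $j$ under the first law plus the probability of not reporting $k$ under the second is at least $c$. Integrating over the event in (8) gives an error probability of at least $cN^{-d/2}$. ∎

## E Proof of Theorem 5

Let $\bar v_t=(1,f_t',\dots,f_{t-p}')'$, and let $\hat v_t$ be the same vector formed from the $\hat f_t$. By Lemma 2(2) and 2(3),
$$\frac1T\sum\nolimits_t1_{z_t=j}\,\big(\hat v_t\hat v_t'-H_{p+1}\bar v_t\bar v_t'H_{p+1}'\big)=O_p(\delta^{-2}).$$

By Theorem 4 and $d\ge2$, the share of misclassified dates is $O_p(\eta^2)$. Also $\max_t|\hat v_t|^2=O_p((\log T)^2)$. Replacing $1_{z_t=j}$ by $1_{\hat z_t=j}$ in the estimated moments therefore changes them by
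$$O_p\big((\log T)^4/\delta^2\big)=o_p(T^{-1/2}).$$

Assumption 5 makes $\Sigma_j$ positive definite. Hence $H^{-1}\hat\Pi_jH_p$ differs by $o_p(T^{-1/2})$ from the least squares estimator $\tilde\Pi_j$ based on the true factors and regimes. Likewise $\hat Q$ differs by $o_p(T^{-1/2})$ from the transition frequencies $\tilde Q$ of the true regimes.

Finally,
$$\tilde\Pi_j-\Pi_j=\Big(\sum\nolimits_t1_{z_t=j}D_ju_t\bar s_{t-1}'\Big)\Big(\sum\nolimits_t1_{z_t=j}\bar s_{t-1}\bar s_{t-1}'\Big)^{-1},$$
$$\tilde Q_{jk}-Q_{jk}=\sum\nolimits_t(1_{z_t=j}-Q_{jk})1_{z_{t-1}=k}\Big/\sum\nolimits_t1_{z_{t-1}=k}.$$
The summands in the numerators are stationary ergodic martingale differences. After vectorization, their variances are $\Sigma_j\otimes D_jD_j'$ and $Q_{jk}(1-Q_{jk})\Pr(z_t=k)$. The martingale central limit theorem and the ergodic theorem give the stated limits. ∎
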